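# Complexity Domination under Protocol–Objective–Resource Reductions Without an Optimal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Wang and Chang (2026) showed that a protocol–objective–resource (POR) reduction between two learning paradigms gives an affine inequality between their minimax complexities. Their proof sets aside the case of infinite complexity, uses the well-ordering of the natural numbers to obtain an optimal learner, compiles that learner, and checks its cost. This note proves the full theorem in three sentences, keeping only the compilation step and the definition of an infimum. The same sentences prove the lower-bound corollary. They also apply to real-valued and multi-resource budgets, where an optimal learner need not exist. The original proof is already short, so the gain is modest, and the step that remains is classical.

## 1 Introduction

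A reduction turns a solver for one problem into a solver for another, and so carries complexity bounds between them (Cook, 1971; Karp, 1972). Su et al. (2026) apply this principle to entire learning paradigms, such as supervised, transfer and continual learning. Their main result, Theorem 3.4, states that if $B$ reduces to $A$ with budget overhead $M\mapsto aM+b$, then the minimax complexities satisfy
$$N_B\le aN_A+b.$$

Their proof bounds $N_B$ from above by compiling a best learner for $A$. It must therefore produce such a learner first, which requires $N_A$ to be finite and its defining infimum to be attained. This raises a question:

> ***Does complexity transfer need a best learner at all?***

It does not. Read the inequality as a lower bound on $N_A$, namely $(N_B-b)/a\le N_A$. To bound an infimum from below, it suffices to bound an arbitrary member of the set. It then makes no difference whether the set is empty or has a least element.

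**Contributions.**

- **A proof with fewer steps.** Theorem 3.1 gives Theorem 3.4 and Corollary 3.5 of Su et al. at full strength. Its proof, in Appendix B.1, uses no case distinction, well-ordering, cost check, lemma or cited result.
- **Budgets beyond the integers.** Proposition 3.2 applies the same proof to arbitrary priced budgets. Example 3.3 shows that the discarded attainment step can be false in that setting.

**Scope.** The claim of simplicity is relative to the proof of Su et al., the only written proof of this theorem known to me. Appendix A compares the two step by step. The comparison of success probabilities is the same in both. The proof here is an instance of the standard reduction argument, and I do not claim a new method or an improvement on that general argument.

## 2 Preliminaries: Paradigms and Reductions

The definitions are those of Su et al. (2026, Section 2). Let $\mathbb N=\{0,1,\dots\}$, and let $\preceq$ denote the coordinatewise order on vectors. Infima are greatest lower bounds in $[-\infty,\infty]$, so $\inf\emptyset=\infty$.

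### 2.1 POR objects

A paradigm $P$ consists of environments $\mathcal E_P$, an observation protocol $\mathcal O_P$, admissible learners $\mathfrak T_P$, a measurable performance functional $\mathbf J_P$ with values in $\mathbb R^{d_P}$, and a cost rule $\kappa_P$. It comes with a set $\mathscr T_P\subseteq\mathbb R^{d_P}$ of thresholds, called its accuracy regime.

Running a learner $T$ in an environment $e$ with budget $M\in\mathbb N$ produces a random execution $Z^M_{P,T,e}$. The protocol ensures that $\kappa_P(Z^M_{P,T,e})\le M$ almost surely. The performance of the run is
$$\mathbf J_P(T,e;M):=\mathbf J_P(e,Z^M_{P,T,e}).$$

### 2.2 Success and minimax complexity

Fix a nonempty class $\mathcal C\subseteq\mathcal E_P$, a threshold $\tau$, and $\delta\in(0,1)$. Call a budget $M$ *feasible* for $(P,\mathcal C,\tau,\delta)$ if some $T\in\mathfrak T_P$ satisfies
$$\Pr[\mathbf J_P(T,e;M)\preceq\tau]\ge1-\delta\qquad\text{for all }e\in\mathcal C.$$
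The minimax declared-resource complexity is
$$N_P^\star(\mathcal C;\tau,\delta):=\inf\{M\in\mathbb N: M\text{ is feasible for }(P,\mathcal C,\tau,\delta)\}.\tag{1}$$

### 2.3 Reductions

**Definition 2.1 (POR reduction).** Let $A$ and $B$ be paradigms with a common hypothesis family. A POR reduction from $B$ to $A$ consists of maps
$$\Phi:\mathcal E_B\to\mathcal E_A,\qquad \mathfrak C:\mathfrak T_A\to\mathfrak T_B,\qquad \Gamma:\mathscr T_A\to\mathscr T_B$$
and integers $a\ge1$, $b\ge0$. For every $T\in\mathfrak T_A$, $M\in\mathbb N$ and $e\in\mathcal E_B$, it supplies jointly distributed executions $(Z_A,Z_B)$ with these properties.

- **(R1) Marginals.** $Z_A$ has the law of $Z^M_{A,T,\Phi(e)}$, and $Z_B$ has the law of $Z^{aM+b}_{B,\mathfrak C(T),e}$.
- **(R2) Costs.** Almost surely, $\kappa_A(Z_A)\le M$ and $\kappa_B(Z_B)\le aM+b$.
- **(R3) Success.** For each $\tau\in\mathscr T_A$, almost surely, $\mathbf J_A(\Phi(e),Z_A)\preceq\tau$ implies $\mathbf J_B(e,Z_B)\preceq\Gamma(\tau)$.
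- **(R4) Causality.** The joint law is induced by a causal simulator that does not take $e$ as an input.

*Description and purpose.* Condition (R3) says that one success event is contained in the other up to a null set. Condition (R1) identifies their probabilities with the two learners' success probabilities. The proof uses only these two conditions, so the detailed formulation of (R4) in Su et al. is not needed.

## 3 Structural Results

### 3.1 Complexity transfer

**Theorem 3.1 (Domination and lower-bound transfer; Su et al., 2026).** Suppose $B$ POR-reduces to $A$ with data $(\Phi,\mathfrak C,\Gamma,a,b)$. For any nonempty $\mathcal C\subseteq\mathcal E_B$, any $\tau\in\mathscr T_A$ and any $\delta\in(0,1)$, put
$$N_A:=N_A^\star(\Phi(\mathcal C);\tau,\delta),\qquad N_B:=N_B^\star(\mathcal C;\Gamma(\tau),\delta).$$
Then
$$N_B\le aN_A+b,\qquad\text{equivalently}\qquad \frac{N_B-b}{a}\le N_A.\tag{2}$$

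*Description and significance.* The first form carries upper bounds from $A$ to $B$, and the second carries lower bounds from $B$ to $A$. They are equivalent because $x\mapsto ax+b$ is an increasing bijection of $[-\infty,\infty]$. Either complexity may be infinite, and $\Phi$ need not be injective. Taking $(a,b)=(1,0)$ gives Corollary 3.6 of Su et al., and the contrapositive gives their Corollary 3.7. The proof is in Appendix B.1.

### 3.2 General budgets

Now let each paradigm $P$ index its executions by an arbitrary set $\mathcal M_P$ of budgets, with a price $c_P:\mathcal M_P\to[0,\infty)$. For instance, a budget could list samples, memory and observation time, priced by a weighted sum. Define feasibility as before, and let $N_P^\star$ be the infimum of the prices of the feasible budgets.

**Proposition 3.2 (Priced budgets).** Let $a>0$ and $b\ge0$ be real, and let $\psi:\mathcal M_A\to\mathcal M_B$ satisfy
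$$c_B(\psi(M))\le a\,c_A(M)+b\qquad\text{for all }M\in\mathcal M_A.$$
Suppose that $\Phi,\mathfrak C,\Gamma$ satisfy (R1) and (R3) for all $T$, $M$ and $e$, with $\psi(M)$ in place of $aM+b$. Then (2) holds for every $\mathcal C$, $\tau$ and $\delta$.

**Example 3.3 (No optimal budget).** The environment is $\theta\in\{1,2\}$. A budget $t\in[0,\infty)$ has price $t$ and reveals $(\theta W_s)_{0\le s\le t}$, where $W$ is standard Brownian motion. Any measurable randomized rule is admissible, and success means naming $\theta$. For $\delta\in(0,1/2)$, the feasible budgets are exactly $(0,\infty)$. The complexity is therefore $0$, but budget $0$ is not feasible.

*Description and significance.* In this example there is no learner succeeding at the minimax budget for the original argument to compile. That argument would need an extra approximation step, whereas the present one needs only a change of notation. Theorem 3.1 does not depend on the proposition or the example, which are proved in Appendices B.2 and B.3.

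## 4 Related Work

The closest work is Su et al. (2026). The framework, the statement of Theorem 3.1 and the probability comparison (3) below all come from that paper.

Transferring a guarantee by simulating an arbitrary procedure goes back to the comparison of experiments (Blackwell, 1953; Le Cam, 1964). Lou, Bresler and Pananjady (2024, Section 2.2) review the resulting inequality between minimax risks. In learning theory, the same principle underlies the prediction-preserving reductions of Pitt and Warmuth (1990). Bastani, Bastani and Chen (2026, Proposition 2.1) state upper- and lower-bound transfer for policy learning, and omit the proof as straightforward.

The pattern also appears in set theory. In Vojtáš's generalized Galois–Tukey connections, questions are mapped one way and answers the other, which yields an inequality between norms (Blass, 2010, Section 4). Example 3.3 uses the quadratic variation of Brownian motion, due to Lévy (1940).

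## 5 Conclusion

POR domination follows from the monotonicity of probability and the definition of an infimum. Compiling an arbitrary successful learner removes the need for finiteness and attainment, and gives both directions of transfer at once.

### 5.1 Limitations and Future Work

The argument does not make reductions easier to construct, since (R1) and (R3) must still be verified in each application. Su et al. propose a multi-resource theory as future work. Proposition 3.2 supplies a transfer inequality for such a theory, but no concrete multi-resource reductions.

## Broader Impact Statement

This note concerns the proof of an existing theorem and involves no data or deployed system.

## References

- H. Bastani, O. Bastani and S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24:265–272, 1953.
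- A. Blass. Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, Springer, 2010.
- S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, 151–158, 1971.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103, 1972.
- L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35:1419–1455, 1964.
- P. Lévy. Le mouvement brownien plan. *American Journal of Mathematics* 62:487–550, 1940.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences* 41:430–467, 1990.
- J. Su, C. Wang and D. Chang. Structuring relations among learning paradigms via protocol–objective–resource reductions. *Transactions on Machine Learning Research*, 2026. arXiv:2609.32766.

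## Appendix A. Further Discussion of the Proof

The table lists the steps in Appendices B.4 and B.5 of Su et al. and what becomes of each.

| Step in Su et al. | Status here |
|---|---|
| Treat $N_A=\infty$ separately. | Removed. The argument never assumes that a feasible budget exists. |
| Use the well-ordering of $\mathbb N$ to attain the infimum, and select a learner at budget $N_A$. | Replaced by the definition of an infimum. |
| Compare success probabilities through the coupling. | Kept, as (3). |
| Invoke resource calibration to bound the compiled learner's cost. | Removed. Feasibility has no separate cost condition. |
| For the lower bound, split into cases again and show that $N_B$ is finite before rearranging. | Removed. The lower bound is proved directly. |

Dropping the cost check does not let the compiled learner overspend. Every execution respects its budget by Section 2.1, so (R2) is already a consequence of (R1).

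## Appendix B. Detailed Proofs

### B.1 Proof of Theorem 3.1

Let $M$ be any budget feasible for $(A,\Phi(\mathcal C),\tau,\delta)$, witnessed by a learner $T$. For every $e\in\mathcal C$, (R1) and (R3) give
$$\Pr[\mathbf J_B(\mathfrak C(T),e;aM+b)\preceq\Gamma(\tau)]\;\ge\;\Pr[\mathbf J_A(T,\Phi(e);M)\preceq\tau]\;\ge\;1-\delta,\tag{3}$$
so $N_B\le aM+b$ by (1). Thus $(N_B-b)/a$ is a lower bound for the set of all such $M$, and is therefore at most its greatest lower bound $N_A$. $\qquad\blacksquare$

### B.2 Proof of Proposition 3.2

Let $M$ be feasible for $(A,\Phi(\mathcal C),\tau,\delta)$. By (R1) and (R3), inequality (3) holds with $\psi(M)$ in place of $aM+b$, so $\psi(M)$ is feasible for $(B,\mathcal C,\Gamma(\tau),\delta)$. Hence
$$N_B\le c_B(\psi(M))\le a\,c_A(M)+b.$$
Thus $(N_B-b)/a$ is a lower bound for the prices of all such $M$, and is at most their infimum $N_A$. $\qquad\blacksquare$

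### B.3 Verification of Example 3.3

Fix $t>0$. Let $Q_n$ be the sum of the squared increments of the observed path over $2^n$ equal subintervals of $[0,t]$. These increments are independent centered Gaussians of variance $\theta^2t2^{-n}$, so
$$\mathbb E Q_n=\theta^2t,\qquad \operatorname{Var}Q_n=2\theta^4t^22^{-n}.$$
It follows that $\sum_n(Q_n-\theta^2t)^2$ has finite expectation, so $Q_n\to\theta^2t$ almost surely. The rule that outputs $1$ when $\limsup_nQ_n<2t$, and $2$ otherwise, succeeds almost surely in both environments. Hence $t$ is feasible.

At $t=0$, the law of a learner's output does not depend on $\theta$. Its two success probabilities sum to at most $1$, so one of them is at most $1/2<1-\delta$. Hence $0$ is not feasible. $\qquad\blacksquare$
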